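# An exponential lower bound for a relaxed SSDP algorithm on projections onto spectrahedra

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequential semidefinite programming (SSDP) algorithm of Li and Zhang keeps its quadratic subproblem consistent by relaxing the linearized constraint to the least violation attainable in a unit ball. Its superlinear convergence theory applies once this relaxation has vanished. We show that this can take exponentially long. We construct problems of projecting a point onto a strictly feasible spectrahedron, with rational data of bit length $L$, on which the algorithm takes $2^{L^{\Omega(1)}}$ full steps when run in exact arithmetic with the exact Hessian. All these steps start at distance between $1$ and $1+o(1)$ from the solution, which satisfies constraint nondegeneracy, strict complementarity and the strong second-order sufficient condition. The radius is sharp: from any point within distance $1$, the quadratic subproblem returns the solution. For linear inequality constraints with rational data, such a run of relaxed full steps has polynomial length.

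**Keywords:** Nonlinear semidefinite programming; Sequential semidefinite programming; Constraint relaxation; Iteration complexity; Extended formulation

## 1 Introduction

We study the nearest point problem

$$
\min\ f(x)=\tfrac12\|x-c\|^2\quad\text{s.t.}\quad \mathcal A(x)\preceq0, \tag{1.1}
$$

where $c\in\mathbb R^n$ and $\mathcal A$ is an affine map from $\mathbb R^n$ to the symmetric matrices of order $m$. We assume that (1.1) is feasible and denote its solution by $x^*$. With $\lambda_1$ the largest eigenvalue, put

$$
P(x)=\max\{\lambda_1(\mathcal A(x)),0\},\qquad \mathcal L(z)=\{x: P(x)\le z\}.
$$

SSDP methods solve a nonlinear semidefinite program through quadratic subproblems with linearized constraints [2]. The linearizations may be inconsistent. Li and Zhang [1] remove this difficulty with a device from robust SQP methods [3, 4]; see [5] for a later SSDP method addressing the same issue. They first compute the least linearized violation $z_k$ over a unit ball, and then relax the quadratic subproblem by $z_k$. Their local analysis starts from the fact that $z_k=0$ for all large $k$.

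We ask whether this statement can be strengthened to a polynomial bound on the number of relaxed iterations. Problem (1.1) isolates the cost of the relaxation, because the unrelaxed subproblem with the exact Hessian is (1.1) itself. The answer is negative, even if the bound may depend arbitrarily on an upper bound for the distance of the iterates from $x^*$. In exact arithmetic, the algorithm can need $2^{L^{\Omega(1)}}$ iterations inside a ball of radius $1+o(1)$ about $x^*$, where $L$ is the bit length of the data. The examples satisfy every assumption that [1] places on the problem and on the Hessian approximations. They have an exponentially distant target $c$ and nondiagonal constraints, and we show that both features are needed for so many relaxed full steps.

Three kinds of earlier result are close to ours.

1. Diehl, Jarre and Vogelbusch [6] showed that SQP methods with convex conic subproblems can lose superlinear convergence. That effect comes from the Hessian approximation, whereas our Hessian is exact.
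2. Repeated minimization of $P$ over unit balls is the ball-proximal method. It needs at most $\lceil D^2\rceil$ steps from distance $D$ [7, Theorem 8.1], and this order is attained [8, Theorem 4.11]. The algorithm of [1] computes its level by the same rule, but then moves to the best point of the whole level set. We show that this changes the count from two to an exponential number.
3. Exponentially long paths are known for the simplex method [9], for parametric quadratic programs [10], and for interior point methods on data of exponential bit length [11, 12]. Having many breakpoints does not suffice here, since one iteration can skip any number of them. Each iterate must be at distance $1$ from the entire next level set.

We know of no earlier superpolynomial lower bound for this relaxation with affine constraints in a region of polynomial radius.

The construction borrows three tools: the description of a code by consistent local distributions [13], the folding of polygons by reflections [14, 15], and Khachiyan's repeated squaring (see [16]). Bodirsky, Loho and Skomra [17] used the last of these to replace doubly exponential coefficients by short semidefinite constraints. The main new step is Lemma 3.3. It gives a linear system with polynomially many rows that discards exponentially many almost orthogonal vectors, one at a time, as a single parameter decreases.

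Section 2 recalls the algorithm. Section 3 constructs a polytope, and Sect. 4 turns it into an instance of (1.1). Section 5 proves the lower bound and the complementary upper bounds. Section 6 discusses their scope.

## 2 Preliminaries

We write $E$ for an identity matrix and $D\mathcal A$ for the linear part of $\mathcal A$. Unmarked norms are Euclidean for vectors and spectral for matrices. Let $\theta_\alpha=f+\alpha P$. For problem (1.1) with the exact Hessian $H_k=E$, the method of [1] takes the following form. All subproblems are solved exactly.

**Algorithm A** ([1])

- *Step 0.* Choose $x^0$, $\alpha_0>0$, $\eta_1>0$, $\bar P\in(1,10)$, $\sigma\in(0,1)$, $\beta\in(0,\frac12)$ and $\varrho\in(2,3)$. Set $k=0$.
- *Step 1.* Compute $z_k=\min\{P(x):\|x-x^k\|\le1\}$. Stop if $z_k=P(x^k)>0$.
- *Step 2.* Let $x^k+d^k$ minimize $f$ over $\mathcal L(z_k)$. Stop if $d^k=0$.
- *Step 3.* Let the columns of $V_k$ be an orthonormal basis of $\ker\mathcal A(x^k+d^k)$. Let $\tilde d^k$ minimize $f(x^k+d^k+d)$ subject to $V_k^T(D\mathcal A\,d)V_k=-\|d^k\|^\varrho E$. Set $\tilde d^k=0$ if there is no solution or if $\|\tilde d^k\|>\|d^k\|$.
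- *Step 4.* Put $\Delta_k(\alpha)=\nabla f(x^k)^Td^k-\alpha(P(x^k)-z_k)$. If $\Delta_k(\alpha_k)\le-\|d^k\|^2$, set $\alpha_{k+1}=\alpha_k$. Otherwise set
$$\alpha_{k+1}=\frac{\nabla f(x^k)^Td^k+\|d^k\|^2}{P(x^k)-z_k}+\eta_1 .$$
- *Step 5.* Let $t_k$ be the largest $t\in\{1,\sigma,\sigma^2,\dots\}$ with
$$\theta_{\alpha_{k+1}}(x^k+td^k+t^2\tilde d^k)\le\theta_{\alpha_{k+1}}(x^k)+\beta t\Delta_k(\alpha_{k+1})$$
and, if $P(x^k)>\bar P$, with $P(x^k+td^k)\le P(x^k)$. Set $x^{k+1}=x^k+t_kd^k+t_k^2\tilde d^k$, increase $k$, and go to Step 1.

The analysis in [1] uses Assumptions A1–A10. Those on smoothness and on $H_k$ (A1, A2, A5, A10) are immediate here. The strong second-order sufficient condition A8 holds for every multiplier, since the Hessian of the Lagrangian is $E$ and the sigma term is nonnegative. Assumption A6, convergence of the iterates, concerns only the tail of the sequence. The following definition covers the other four.

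**Definition 2.1** Problem (1.1) is *regular* if:

- all sets $\mathcal L(z)$ are bounded (A3);
- $\mathcal A(x)\prec0$ for some $x$ (A4);
- $d\mapsto V^T(D\mathcal A\,d)V$ maps onto the symmetric matrices, where the columns of $V$ form a basis of $\ker\mathcal A(x^*)$ (nondegeneracy, A7);
- the multiplier at $x^*$ has rank $\dim\ker\mathcal A(x^*)$ (strict complementarity, A9).

**Lemma 2.1** *Suppose that $z_k>0$.*

(i) *We have $\operatorname{dist}(x^k,\mathcal L(z_k))\ge1$. Hence $z_k<P(x^k)$, $\|d^k\|\ge1$, and the algorithm does not stop at iteration $k$.*

(ii) *If also $\|D\mathcal A\,d\|\le\frac12\|d\|$ for all $d$, and $\|c-x^k-d^k\|>\|d^k\|$, then $\tilde d^k=0$ and $t_k=1$.*

*Proof* (i) Suppose that $\|x-x^k\|<1$ and $P(x)\le z_k$. By convexity, a small move from $x$ towards $x^*$ gives a point of the unit ball about $x^k$ with $P<z_k$. This is impossible.

(ii) If the kernel in Step 3 is trivial, the minimizer is $c-x^k-d^k$, and it is discarded. Otherwise every feasible $d$ has $\|d\|\ge2\|d^k\|^\varrho>\|d^k\|$. In both cases $\tilde d^k=0$.

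Step 4 gives $\alpha:=\alpha_{k+1}\ge\alpha_k>0$ and $\Delta_k(\alpha)\le-\|d^k\|^2$. Since $P(x^k+d^k)\le z_k<P(x^k)$,

$$
\theta_\alpha(x^k+d^k)-\theta_\alpha(x^k)\le\Delta_k(\alpha)+\tfrac12\|d^k\|^2\le\tfrac12\Delta_k(\alpha)\le\beta\Delta_k(\alpha).
$$

Thus $t=1$ passes both tests in Step 5. □

We also use Hoffman's bound with the usual determinant estimate of its constant.

**Lemma 2.2** ([18]; [19, Chap. 10]) *Let a solvable system of rational linear inequalities have bit length $L$. A point that violates each inequality by at most $s\ge0$ lies within distance $2^{L^{O(1)}}s$ of the solution set.*

## 3 A polytope with exponentially many levels

From now on, $h$ is a sufficiently large power of $4$, and

$$
\nu=h^h,\qquad N=2^\nu,\qquad \gamma=2^{-2^\nu}.
$$

"Polynomial" means polynomial in $\nu$ throughout the construction. We write $O^*(t)$ for a quantity bounded in absolute value by $2^{O(\nu)}t$. All implied constants are absolute. In particular, $O^*(\gamma)=o(1/h)$, and $O^*(1)\le1/\gamma$ for large $h$.

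To each $v\in\{0,1\}^\nu$ we attach a unit vector $g_v$ and a level $Z_v$. The vectors are almost orthogonal, and the levels decrease rapidly in lexicographic order. We then build a small linear system that admits $g_v$ at level $Z_v$ and excludes everything correlated with $g_v$ at much lower levels.

### 3.1 The vectors

Let $\mathbb F$ be the field with $h^3$ elements and let $J=\{0,\dots,h-1\}$. Identify $\{1,\dots,\nu\}$ with $J^h$.

A *node of height $l$*, for $0\le l\le h$, is a pair in $\mathbb F^l\times J^{h-l}$. A *gate* is a pair $(r,a)\in\mathbb F^l\times J^{h-l-1}$ with $0\le l<h$. Its *inputs* are the nodes $(r,(j,a))$, $j\in J$, and its *outputs* are the nodes $((r,s),a)$, $s\in\mathbb F$. A word $v\in\{0,1\}^\nu$ assigns values in $\mathbb F$ to the nodes by

$$
v(\emptyset,i)=v_i,\qquad v((r,s),a)=\sum_{j\in J}s^j\,v(r,(j,a)).
$$

The values at height $h$ form a tensor Reed–Solomon encoding of $v$.

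Let $\mathcal C$ be the cone of vectors $\mu$ consisting of a number $\omega(\mu)$, a nonnegative measure on $\mathbb F$ for each node, and a nonnegative measure on $\mathbb F^J$ for each gate, subject to these linear conditions:

- every measure has mass $\omega(\mu)$;
- the measures of nodes of height $0$ are supported on $\{0,1\}$;
- the image of a gate's measure under $b\mapsto b_j$ is the measure of its input $j$;
- its image under $b\mapsto\sum_js^jb_j$ is the measure of its output $s$.

Since $|\mathbb F|^h=\nu^3$, this description has polynomial size.

Let $\xi_i(\mu)$ be the mass of the value $1$ at the node $(\emptyset,i)$. Let $Y(\mu)$ be $\nu^{-3/2}$ times the vector listing the measures of all $\nu^3$ nodes of height $h$. The maps $\omega,\xi,Y$ are linear with rational coefficients. Let $\mu_v\in\mathcal C$ consist of the unit point masses at the values assigned by $v$, and put $g_v=Y(\mu_v)$.

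We have $\|g_v\|=1$ and $\xi(\mu_v)=v$. On $\mathcal C$, all coordinates lie in $[0,\omega]$, and $Y\ge0$, $\|Y\|\le\omega$.

**Lemma 3.1** *Let $\mu\in\mathcal C$ and $w\in\{0,1\}^\nu$.*

(i) *If $w_i=0$ and $\xi_i(\mu)=\omega(\mu)$ for some $i$, then $\langle g_w,Y(\mu)\rangle\le\omega(\mu)/h$. In particular, $0\le\langle g_v,g_w\rangle\le1/h$ for $v\ne w$.*

(ii) $\|Y(\mu)-\omega(\mu)g_w\|\le\sqrt2\,\|\xi(\mu)-\omega(\mu)w\|_1$.

*Proof* For a node or gate $e$, let $\pi(e)$ be the mass that its measure puts outside the value, or tuple of input values, assigned by $w$. The number $\pi$ of a gate is at least that of each input and each output. It is at most the sum over the inputs. Two distinct polynomials of degree less than $h$ agree at fewer than $h$ points of $\mathbb F$. So the mean of $\pi$ over the outputs is at least $1-h^{-2}$ times $\pi$ of the gate.

(i) Write $i=(a_1,\dots,a_h)$. We have $\pi(\emptyset,i)=\omega$. By induction on $l$, the mean of $\pi(r,(a_{l+1},\dots,a_h))$ over $r\in\mathbb F^l$ is at least $(1-h^{-2})^l\omega$. For $l=h$ this mean equals $\omega-\langle g_w,Y\rangle$, and $(1-h^{-2})^h\ge1-1/h$. For the last assertion take $\mu=\mu_v$, exchanging $v$ and $w$ if necessary.

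(ii) By induction on the height, every node $e$ of height $h$ has

$$\pi(e)\le\sum_i\pi(\emptyset,i)=\|\xi-\omega w\|_1.$$

The part of $Y-\omega g_w$ belonging to $e$ has norm at most $\sqrt2\,\nu^{-3/2}\pi(e)$. Sum the squares over the $\nu^3$ nodes. □

### 3.2 The levels

Put

$$
q_i=\gamma^{2\cdot3^{\nu-i}},\qquad W_i(v)=\prod_{j\le i}q_j^{v_j},\qquad Z_v=W_\nu(v)^2 ,
$$

with $W_0=1$. The next lemma adapts the folding argument of [14, 15] to a hyperbola.

**Lemma 3.2** *Let $0\le i\le\nu$ and $a,b\ge0$. Put $r_j=q_j^{1/2}$, $a_0=a\,r_1\cdots r_i$ and $b_0=b/(r_1\cdots r_i)$. Then*

$$
t\le aW_i(w)+b/W_i(w)\quad\text{for all }w\in\{0,1\}^\nu \tag{3.1}
$$

*holds if and only if there are $a_j,b_j\ge0$, $1\le j\le i$, with $t\le a_i+b_i$ and*

$$
r_jb_j\le a_{j-1},\qquad r_jb_j\le b_{j-1},\qquad a_j/r_j+r_jb_j\le a_{j-1}+b_{j-1}. \tag{3.2}
$$

*Proof* Let $S_j=\{\prod_{j<l\le i}r_l^{\pm1}\}$ and $F_j=\min_{s\in S_j}(a_js+b_j/s)$. Then (3.1) says that $t\le F_0$, while $F_i=a_i+b_i$. The set $r_jS_j$ lies in $(0,1)$, and $S_{j-1}$ consists of its elements and their reciprocals.

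Write $a'=a_j/r_j$ and $b'=r_jb_j$. For $s\in r_jS_j$, (3.2) gives

$$
a's+\frac{b'}s=s(a'+b')+\Big(\frac1s-s\Big)b'\le\min\Big\{a_{j-1}s+\frac{b_{j-1}}s,\ \frac{a_{j-1}}s+b_{j-1}s\Big\}.
$$

Hence $F_j\le F_{j-1}$. Equality holds for the admissible choice $a'=\max\{a_{j-1},b_{j-1}\}$, $b'=\min\{a_{j-1},b_{j-1}\}$. This proves both directions. □

Let $Q$ be the set of $(\mu,\zeta)\in\mathcal C\times\mathbb R_+$ with $\omega(\mu)\le1$ for which there are $\mu^i,\phi^i,\psi^i\in\mathcal C$, $1\le i\le\nu$, such that, with $\mu^0=\mu$,

$$
\mu^{i-1}=\phi^i+\psi^i,\qquad \mu^i=\phi^i+q_i\psi^i,\qquad \xi_i(\psi^i)=\omega(\psi^i), \tag{3.3}
$$

$$
\omega(\phi^i)\le q_iW_i(w)\,\omega(\mu)+\zeta/W_i(w)\quad\text{for all $w$ with }w_i=1, \tag{3.4}
$$

$$
\omega(\mu^\nu)\le q_\nu W_\nu(w)\,\omega(\mu)+\zeta/W_\nu(w)\quad\text{for all }w. \tag{3.5}
$$

Define

$$G(\mu)=\omega(\mu)-\sum_{i=1}^\nu3^{-i}\xi_i(\mu).$$

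Note that $\frac12\le G(\mu_v)\le1$.

**Lemma 3.3**

(i) *The set $Q$ contains $(0,\zeta)$ for all $\zeta\ge0$, and $(\mu_v,\zeta)$ for all $\zeta\ge Z_v$.*

(ii) *Let $(\mu,\zeta)\in Q$ and put $\epsilon_w=\nu(\nu+1)(\gamma+\zeta/Z_w)$. Then, for every $w$,*

$$
\langle g_w,Y(\mu)\rangle\le\frac1h+\epsilon_w,\qquad \omega(\mu)\le\sum_{i:\,w_i=0}\xi_i(\mu)+\epsilon_w. \tag{3.6}
$$

(iii) *In (ii), suppose that $\epsilon\ge0$ and that $\epsilon_w\le\epsilon$ for all $w$ lexicographically smaller than $v$. Then*

$$
G(\mu)+3^{-\nu-2}\|Y(\mu)-g_v\|\le G(\mu_v)+\epsilon .
$$

*Proof* (i) The first claim is clear. For the second, take $\mu^i=W_i(v)\mu_v$. Let $(\phi^i,\psi^i)$ be $(\mu^{i-1},0)$ if $v_i=0$, and $(0,\mu^{i-1})$ if $v_i=1$. Then (3.3) holds.

In (3.4) only the case $v_i=0$ needs checking, and there $\omega(\phi^i)=W_i(v)$. The ratio $W_i(v)/W_i(w)$ is an integer power of $q_i$. Its exponent is nonzero, being congruent to $-1$ modulo $3$. If $W_i(v)\le q_iW_i(w)$, we are done. Otherwise $W_i(w)\le q_iW_i(v)$. Since $\prod_{j>i}q_j^2\ge q_i$, we then have

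$$
\zeta\ge Z_v\ge q_iW_i(v)^2\ge W_i(v)W_i(w),
$$

which gives (3.4). For (3.5), either $W_\nu(v)\le q_\nu W_\nu(w)$, or $W_\nu(v)\ge W_\nu(w)$ and so $\zeta\ge W_\nu(v)W_\nu(w)$.

(ii) Fix $w$ and write $W_i=W_i(w)$. Let $\Phi$ be either of the linear functionals

$$\langle g_w,Y\rangle-\omega/h,\qquad \omega-\sum_{i:\,w_i=0}\xi_i.$$

Both satisfy $|\Phi|\le\nu\omega$ on $\mathcal C$. By (3.3) and Lemma 3.1(i), both satisfy $\Phi(\psi^i)\le0$ whenever $w_i=0$.

Put $\Phi_i=\Phi(\mu^i)/W_i$. If $w_i=0$, then

$$
\Phi_{i-1}-\Phi_i=(1-q_i)\Phi(\psi^i)/W_i\le0 .
$$

If $w_i=1$, then (3.4) gives

$$
\Phi_{i-1}-\Phi_i=-(1-q_i)\Phi(\phi^i)/W_i\le\nu(q_i+\zeta/W_i^2)\le\nu(\gamma+\zeta/Z_w).
$$

Finally, $\Phi_\nu\le\nu(\gamma+\zeta/Z_w)$ by (3.5). Summing gives $\Phi(\mu)\le\epsilon_w$, and (3.6) follows.

(iii) Put $e_i=|\xi_i(\mu)-\omega(\mu)v_i|$ and $s_b=\sum_{i:\,v_i=b}3^{-i}e_i$ for $b=0,1$. If $v_i=1$, the second inequality of (3.6) for $w=(v_1,\dots,v_{i-1},0,1,\dots,1)$ gives

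$$
e_i\le\sum_{j<i,\ v_j=0}e_j+\epsilon .
$$

Multiplying by $3^{-i}$ and summing, we obtain $2s_1\le s_0+\epsilon$. Hence $s_0-s_1\ge\frac13(s_0+s_1)-\epsilon$. Since $G(\mu)=\omega G(\mu_v)-s_0+s_1$, it follows that

$$
G(\mu_v)-G(\mu)+\epsilon\ge\tfrac12(1-\omega)+3^{-\nu-1}\sum_ie_i .
$$

By Lemma 3.1(ii), $\|Y(\mu)-g_v\|\le(1-\omega)+\sqrt2\sum_ie_i$. These two inequalities prove (iii). □

### 3.3 The polytope

List the words in increasing lexicographic order as $v^0,\dots,v^{N-1}$. Write $g_k$ and $Z_k$ for $g_{v^k}$ and $Z_{v^k}$, and put $\tau_k=\frac12(1+G(\mu_{v^k}))$. Then $Z_0=1$ and $Z_{k+1}\le\gamma^4Z_k$.

Let $\Pi$ be the set of $(y,\tau,\zeta)$ with $\tau,\zeta\in[0,1]$ for which there are $\mu,\mu'$ with

$$
y=Y(\mu),\quad(\mu,\zeta)\in Q,\quad(\mu',\gamma^2\zeta)\in Q,\quad 2\tau\le1+G(\mu')-\|y-Y(\mu')\|_\infty. \tag{3.7}
$$

Note that $\|y\|\le1$ on $\Pi$. The first copy of $Q$ will limit the progress of Step 1. The second will determine the point chosen in Step 2.

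**Lemma 3.4**

(i) *We have $(g_k,0,Z_k)\in\Pi$ for $k<N$, and $(g_{k+1},\tau_{k+1},\gamma Z_k)\in\Pi$ for $k<N-1$.*

(ii) *On $\Pi$, $\langle g_k,y\rangle\le1/h+O^*(\gamma+\zeta/Z_k)$ for $k<N$.*

(iii) *If $(y,\tau,\zeta)\in\Pi$, $k<N-1$ and $\zeta\le Z_k/\gamma$, then*

$$\tau+3^{-\nu-3}\|y-g_{k+1}\|\le\tau_{k+1}+O^*(\gamma).$$

*Proof* For (i), use Lemma 3.3(i). Take $(\mu,\mu')=(\mu_{v^k},0)$ for the first point and $\mu=\mu'=\mu_{v^{k+1}}$ for the second. Part (ii) follows from (3.6).

In (iii) we have $\gamma^2\zeta/Z_l\le\gamma$ for all $l\le k$. So Lemma 3.3(iii) applies to $\mu'$ with $v=v^{k+1}$ and $\epsilon=2\nu(\nu+1)\gamma$. Together with (3.7) it gives

$$
2\tau+\|y-Y(\mu')\|_\infty+3^{-\nu-2}\|Y(\mu')-g_{k+1}\|\le2\tau_{k+1}+\epsilon .
$$

As $y$ has at most $\nu^4$ coordinates, $\|\cdot\|_\infty\ge3^{-\nu-2}\|\cdot\|$. The triangle inequality completes the proof. □

We record the form of a linear description of $\Pi$. Replace (3.4) by the system of Lemma 3.2, with index $i-1$, $a=q_i^2\omega(\mu)$ and $b=\zeta/q_i$. Treat (3.5) in the same way. The values $a_j,b_j$ chosen in the proof of that lemma are at most $2^{2^{O(\nu)}}$. After rescaling them by a power of two, we may therefore restrict all variables to $[0,1]$. Write equations as pairs of inequalities.

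Thus $\Pi$ is the projection of a polytope $\Sigma$, in variables $u$ that include $(y,\tau,\zeta)$, with polynomially many variables and rows. Each row is of one of two kinds:

- a *short* row has polynomial bit length;
- a *long* row is homogeneous, does not involve $\tau$, and is a sum of polynomially many terms $\pm2^eu_j$ with integers $|e|\le2^{O(\nu)}$.

The point $u^\circ$ with $\tau=\frac14$ and all other coordinates zero belongs to $\Sigma$.

## 4 The example

We now remove the long coefficients, define the instance, and verify that it is regular.

Let $\kappa\in\{\frac12,2\}$, let $K\ge1$, and put $\ell_j=\kappa^{2^j}$. Given variables or constants $a$ and $b$, the *chain* $\operatorname{Ch}(\kappa,K;a,b)$ consists of the blocks

$$
\begin{pmatrix}a&\chi_j\\ \chi_j&\chi_{j+1}\end{pmatrix},\qquad 0\le j<K,
$$

where $\chi_0=\kappa a$, $\chi_K=b$, and $\chi_1,\dots,\chi_{K-1}$ are new variables. The *canonical values* of the new variables are $\chi_j=\ell_ja$.

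**Lemma 4.1** *Let $s\ge0$.*

(i) *If $a\ge0$ and $b\ge\ell_Ka-s$, the canonical values make every block $\succeq-sE$.*

(ii) *If every block is $\succeq-sE$, then $\chi_j\ge\ell_ja-2^{j+1}\max\{1,\ell_j\}s$ for $0\le j\le K$.*

*Proof* (i) Block $j$ equals $a(1,\ell_j)^T(1,\ell_j)$, except that $b-\ell_Ka$ is added to the last entry of the last block.

(ii) Put $e_j=\chi_j-\ell_ja$, so that $e_0=0$. The quadratic form of block $j$ at the vector $(\ell_j,-1)$ is

$$
\ell_j^2a-2\ell_j\chi_j+\chi_{j+1}=e_{j+1}-2\ell_je_j. \tag{4.1}
$$

It is at least $-(1+\ell_j^2)s$. Induction gives $e_j\ge-(2^{j+1}-2)\max\{1,\ell_j\}s$. □

**Lemma 4.2** *There are an affine block diagonal matrix $\mathcal B(u,u')$ of polynomial bit length and an integer $K=O(\nu)$ such that, with $T=2^{2^K}$:*

(i) *for every $u\in\Sigma$ there is $u'$ with entries in $[0,1]$ and $\mathcal B(u,u')\succeq0$, and $\mathcal B(u^\circ,0)\succeq0$;*

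(ii) *if $s\ge0$ and $\mathcal B(u,u')\succeq-sE$, then $\operatorname{dist}(u,\Sigma)\le\gamma Ts$.*

*Proof* Keep the short rows as scalar blocks. Divide each long row by a power of two so that its exponents are nonpositive. By the binary expansion of the exponent, each term is obtained from a variable by $O(\nu)$ multiplications $b=2^{-2^l}a$ with $l=O(\nu)$.

For $l\ge1$, represent such a multiplication by a new variable $b$ and the two chains $\operatorname{Ch}(\frac12,l;a,b)$ and $\operatorname{Ch}(2,l;b,a)$. For $l=0$, use two scalar inequalities. The long rows become short rows in the old and new variables, and we include them as scalar blocks. This defines $\mathcal B$.

Exact products and canonical values give (i). All of them vanish at $u^\circ$, since long rows do not involve $\tau$.

If $\mathcal B\succeq-sE$, Lemma 4.1(ii) applied to both chains gives $|b-2^{-2^l}a|\le2^{l+1}s$. So $u$ violates each short row and each normalized long row by $O^*(s)$. These rows have total bit length $2^{O(\nu)}$. Lemma 2.2 gives $\operatorname{dist}(u,\Sigma)\le2^{2^{O(\nu)}}s$, and (ii) holds for a suitable $K=O(\nu)$. □

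Choose $K'=O(\nu)$ such that

$$
T':=2^{2^{K'}}\ge T/(\gamma Z_{N-1}). \tag{4.2}
$$

Introduce a further variable $\delta$. Let $U$ denote the vector of all variables, including those introduced below. Let $\mathcal M(U)$ be the symmetric matrix with the following diagonal blocks:

- (I) $\mathcal B(u,u')$ and the blocks of $\operatorname{Ch}(\frac12,K;\zeta,0)$, each with $\delta E$ added;
- (II) the $2K'$ blocks of $\operatorname{Ch}(\frac12,K';\tau,\delta)$ and $\operatorname{Ch}(2,K';\delta,\frac14)$;
- (III) the scalars $2+U_j$ and $2-U_j$ for every variable $U_j$.

For each pair of blocks in (II), place a new *coupling variable* in the two symmetric positions that join their second rows and columns. All other entries are zero. The coupling variables serve only to obtain nondegeneracy.

Write $U=(y,\hat U)$ and change coordinates by

$$
x=(Ry,\ 2^{-\nu}\hat U),\qquad R=1+3/h .
$$

Put $\mathcal A(x)=-\vartheta\mathcal M(U)$, where $\vartheta\le1$ is a power of two of polynomial bit length such that $\|D\mathcal A\,d\|\le\frac12\|d\|$ for all $d$. Let $c$ have the entry $2^{4\nu}$ in the position of $2^{-\nu}\tau$, and zeros elsewhere. Then

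$$
f(x)=\tfrac12\|x\|^2-M\tau+\text{const},\qquad M=2^{3\nu}. \tag{4.3}
$$

The starting point is $x^0=(Rg_0,0)$. The data $\mathcal A,c,x^0$ are rational and have polynomial bit length. For $z\ge0$, put

$$\Omega(z)=\mathcal L(\vartheta z)=\{x:\mathcal M(U)\succeq-zE\}.$$

**Lemma 4.3** *Let $1/T'\le z\le1/T$.*

(i) *If $(y,\tau,\zeta)\in\Pi$ and $\zeta\le Tz$, some point of $\Omega(z)$ has these values of $y,\tau,\zeta$.*

(ii) *Every $x\in\Omega(z)$ satisfies $\|x-(Ry,0)\|=o(1/h)$ and $\|x\|\le2$. Moreover, there is $(\bar y,\bar\tau,\bar\zeta)\in\Pi$ with*

$$\bar\zeta=O^*(Tz),\qquad\|y-\bar y\|+|\tau-\bar\tau|=O^*(\gamma).$$

*Proof* (i) Lift the point to $\Sigma$ and use Lemma 4.2(i). Set $\delta$ and the coupling variables to zero, and give the three remaining chains their canonical values. Lemma 4.1(i) applies with $s=z$, because $\zeta/T\le z$ and $\tau/T'\le z$.

(ii) Every diagonal block is $\succeq-zE$. By (III),

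$$\|x-(Ry,0)\|\le3\cdot2^{-\nu}\sqrt n=o(1/h).$$

Lemma 4.1(ii) for the second chain in (II) gives $\delta\le1/(4T')+2^{K'+1}z$. Hence $\mathcal B$ and the blocks of $\operatorname{Ch}(\frac12,K;\zeta,0)$ are $\succeq-sE$ with $s=2^{K'+3}z=O^*(z)$.

The chain in (I) now gives $\zeta\le2^{K+1}Ts$, and Lemma 4.2(ii) gives $\operatorname{dist}(u,\Sigma)\le\gamma Ts$. Since $Tz\le1$, the nearest point of $\Sigma$ yields the required $(\bar y,\bar\tau,\bar\zeta)$. Finally, $\|\bar y\|\le1$ implies $\|x\|\le2$. □

**Lemma 4.4** *The instance is regular, and $\|x^*\|=o(1/h)$.*

*Proof* The level sets are bounded by (III).

*The solution.* Define $x^*$ by $\tau=\frac14$, $\delta=1/(4T')$, canonical values in (II), and zero for all other variables. The blocks (I) and (III) are positive definite there. The blocks (II) are positive semidefinite of rank one. So $x^*$ is feasible, and $\|x^*\|=o(1/h)$ because $y=0$.

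At any feasible point, $\tau\ge0$, since $\tau$ is a diagonal entry. Lemma 4.1(ii) with $s=0$ shows that $\tau\le T'\delta\le\frac14$. It also shows that each variable of the chains in (II) is at least $4\tau$ times its value at $x^*$. Thus $\|x\|\ge4\tau\|x^*\|$. For $M'\ge4\|x^*\|^2$ we obtain

$$
\tfrac12\|x\|^2-M'\tau\ge8\tau^2\|x^*\|^2-M'\tau\ge\tfrac12\|x^*\|^2-\tfrac14M' .
$$

So $x^*$ solves (1.1), and it remains optimal when $M$ in (4.3) is replaced by $M/2$.

*Nondegeneracy.* The kernel of $\mathcal A(x^*)$ has the basis $p_1,\dots,p_{2K'}$ formed by the vectors $(\ell_j,-1)$ of the blocks (II), padded with zeros. The affine functions $p_i^T\mathcal Mp_i$ are given by (4.1). They depend only on the $2K'$ variables of the two chains, including $\tau$ and $\delta$.

Consider a direction in these variables that leaves all $2K'$ functions unchanged. It leaves every $e_j$ of both chains unchanged. The last ones are $\delta-\tau/T'$ and $\frac14-T'\delta$. So the direction fixes $\delta$, then $\tau$, and then all $\chi_j$. Hence the $2K'$ gradients are independent.

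For $i\ne j$, the function $p_i^T\mathcal Mp_j$ is the corresponding coupling variable. This proves nondegeneracy. A small step from $x^*$ in a direction $d$ with $V^T(D\mathcal A\,d)V=-E$ gives a strictly feasible point.

*Strict complementarity.* By (4.1), the last $e_j$ of a chain is a combination, with positive coefficients, of all the functions $p_i^T\mathcal Mp_i$ of that chain. Therefore there are $\pi_i>0$ with

$$
\sum_{i=1}^{2K'}\pi_i\,p_i^T\mathcal M(U)p_i=T'(\delta-\tau/T')+(\tfrac14-T'\delta)=\tfrac14-\tau
$$

for all $U$. By strict feasibility, the problem with $M/2$ has a multiplier $\Lambda'\succeq0$ at $x^*$. Then

$$\Lambda_*=\Lambda'+\frac M{2\vartheta}\sum_i\pi_ip_ip_i^T$$

is a multiplier for (1.1). It is positive definite on $\ker\mathcal A(x^*)$. □

## 5 Iteration bounds

We can now follow the algorithm on the example.

**Theorem 5.1** *There is an absolute constant $C$ with the following property. Let $h$ be a sufficiently large power of $4$ and let $\nu=h^h$. There are a regular instance of (1.1) and a starting point, with rational data of total bit length $L\le\nu^C$, on which Algorithm A, with $H_k=E$, exact subproblem solutions and any admissible parameters, satisfies*

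$$
z_k>0,\qquad\tilde d^k=0,\qquad t_k=1,\qquad\|d^k\|\ge1,\qquad 1<\|x^k-x^*\|\le1+\frac5h
$$

*for all $0\le k<2^\nu$. In particular, it performs at least $2^{L^{1/C}}$ iterations.*

*Proof* Take the instance of Sect. 4. We prove by induction that

$$
\|x^k-(Rg_k,0)\|\le1/h,\qquad 0\le k<N. \tag{5.1}
$$

This holds for $k=0$. Assume it for some $k<N$, and put $z=z_k/\vartheta$.

*Step A. The level.* We show that

$$
\gamma Z_k/T<z\le Z_k/T. \tag{5.2}
$$

By (4.2), both endpoints lie in the range of Lemma 4.3.

By Lemmas 3.4(i) and 4.3, the set $\Omega(Z_k/T)$ contains a point within $o(1/h)$ of $(Rg_k,0)$. This point lies in the unit ball about $x^k$, which gives the upper bound.

Now let $x\in\Omega(\gamma Z_k/T)$. Lemmas 4.3(ii) and 3.4(ii) give $\langle g_k,y\rangle\le1/h+O^*(\gamma)$. Therefore

$$
\|x-x^k\|\ge R\Big(1-\frac1h-O^*(\gamma)\Big)-\frac1h=1+\frac1h-o\Big(\frac1h\Big)>1 .
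$$

So this level set misses the unit ball about $x^k$, which gives the lower bound.

*Step B. The step is accepted.* Put $x^+=x^k+d^k\in\Omega(z)$. We have $\|x^k\|\le2$ and $\|x^+\|\le2$, so

$$\|c-x^+\|\ge2^{4\nu}-2>4\ge\|d^k\|.$$

Lemma 2.1 gives $\|d^k\|\ge1$, $\tilde d^k=0$ and $t_k=1$. Thus $x^{k+1}=x^+$.

*Step C. The next iterate.* Suppose that $k<N-1$. By (5.2) and Lemmas 3.4(i) and 4.3, the set $\Omega(z)$ contains a point of norm at most $2$ with $\tau=\tau_{k+1}$. Since $x^+$ minimizes (4.3) over $\Omega(z)$, its coordinate $\tau^+$ satisfies

$$
\tau^+\ge\tau_{k+1}-2/M .
$$

Let $(\bar y,\bar\tau,\bar\zeta)\in\Pi$ be the point that Lemma 4.3(ii) associates with $x^+$. By (5.2), $\bar\zeta=O^*(Z_k)\le Z_k/\gamma$. Lemma 3.4(iii) then gives

$$
\|y^+-g_{k+1}\|\le2\cdot3^{\nu+3}/M+O^*(\gamma)=o(1/h).
$$

Together with Lemma 4.3(ii), this proves (5.1) for $k+1$. The error estimates are uniform in $k$, so the induction is complete.

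Finally, (5.1) gives $1+2/h\le\|x^k\|\le1+4/h$. Lemma 4.4 yields regularity and the stated bounds on $\|x^k-x^*\|$. □

The next theorem shows which features of the example cannot be improved.

**Theorem 5.2** *Consider any feasible instance of (1.1), with $H_k=E$.*

(i) *If $x^k$ is within distance $1$ of the feasible set, then $z_k=0$ and $x^k+d^k=x^*$.*

*Suppose now that, for some $N\ge1$ and $D$, we have $z_k>0$, $x^{k+1}=x^k+d^k$ and $\|x^k-x^*\|\le D$ for $0\le k<N$. Then:*

(ii) $N\le(2D+1)^n$;

(iii) $N\le1+\|x^*-c\|^2$;

(iv) *if $\mathcal A$ is diagonal, and $\mathcal A$ and $x^0$ are rational of total bit length $L$, then $N\le D\,L^{O(1)}$.*

*Proof* Part (i) follows directly from Steps 1 and 2. It also shows that $D>1$ in the other parts.

The point $x^k+(x^*-x^k)/D$ lies in the unit ball about $x^k$. By convexity,

$$
P(x^{k+1})\le z_k\le(1-1/D)P(x^k). \tag{5.3}
$$

Hence $x^l\in\mathcal L(z_k)$ for $k<l\le N$, and Lemma 2.1(i) gives $\|x^l-x^k\|\ge1$.

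(ii) The open balls of radius $\frac12$ about $x^0,\dots,x^{N-1}$ are disjoint and lie in a ball of radius $D+\frac12$. Compare volumes.

(iii) For $1\le k<N$, the point $x^k$ is the projection of $c$ onto $\mathcal L(z_{k-1})$, and this set contains $x^{k+1}$. Therefore

$$\|x^{k+1}-c\|^2\ge\|x^k-c\|^2+\|x^{k+1}-x^k\|^2\ge\|x^k-c\|^2+1.$$

Sum these inequalities and use $\|x^N-c\|\le\|x^*-c\|$.

(iv) We have $P(x^0)\le2^{L^{O(1)}}$. The point $x^{N-1}$ is at distance more than $1$ from the feasible set, so $P(x^{N-1})\ge2^{-L^{O(1)}}$ by Lemma 2.2. Now apply (5.3). □

*Remark 5.1* Suppose that the bound $\|d\|\le1$ is added to Step 2. Full steps are then ball-proximal steps for $P$, and a run of relaxed full steps has length at most $\|x^0-x^*\|^2$ by [7, Theorem 8.1]. Any fixed bound larger than $\sqrt2$ leaves the first $2^\nu-1$ steps of our example unchanged for large $h$. Indeed, these steps have length $\sqrt2+O(1/h)$, by (5.1) and Lemma 3.1(i).

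## 6 Concluding remarks

For projections onto spectrahedra with the exact Hessian, the relaxation of [1] has a sharp threshold at its trust radius. From within distance $1$ of the solution, one quadratic subproblem finds it. From distance $1+o(1)$, the algorithm can take $2^{L^{\Omega(1)}}$ full steps, although the solution is nondegenerate and strictly complementary. Its convergence theorems therefore cannot be supplemented by a polynomial bound on the number of relaxed iterations, or on the number needed to meet the stopping test $\|d^k\|\le10^{-6}$ used in [1].

This is a worst-case result in exact arithmetic. We have not optimized the constant $C$, and the examples are too large for numerical tests. Their levels $z_k$ are doubly exponentially small, so an implementation that rounds small levels to zero would escape them. By (5.3), every exponentially long run of relaxed full steps in a ball of bounded radius must reach levels of this kind.
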